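# On the Borel class of the existence set in Lyapunov type optimization problems

Claude

*Autonomous unpublished manuscript*

We ask how complicated the set of right-hand sides can be for which a Lyapunov type problem with $m\ge 2$ integral constraints has an optimal solution. For real-valued integrands that satisfy a sign condition, a closedness condition and the integrand constraint qualification, this set is Borel of class $\Pi^0_{m+1}$. Conversely, every $\Pi^0_{m+1}$ subset of the real line is a section of such a set, already for a smooth convex variational problem of linear growth. The proof also shows that the integral of a measurable multifunction with closed values in $\mathbb R^N$, $N\ge3$, is of class $\Pi^0_N$, and that this is sharp.

## 1 Introduction

For $f:[0,1]\times\mathbb R^m\to[0,+\infty)$ and $d\in\mathbb R^m$ consider the problem

$$(P_d)\qquad \inf_{u\in\mathcal L^1_{\mathbb R^m}[0,1]}\Big\{\int_0^1 f(t,u(t))\,dt:\ \int_0^1u(t)\,dt=d\Big\}.$$

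Its *existence set* $E(f)$ consists of all $d$ for which the infimum is finite and attained. For $m=1$ and $f(t,s)=\phi(t)\sqrt{1+s^2}$, with $\phi$ smooth and $\eta:=\min\phi>0$, Kaiser [10] found that $E(f)$ is the interval

$$|d|\le\int_0^1\frac{\eta}{\sqrt{\phi^2(t)-\eta^2}}\,dt. \tag{1.1}$$

Brandi [5] and Marcelli [13] treated more general scalar integrands. Balder [4] characterized existence for Lyapunov type problems with any finite number of constraints, under his integrand constraint qualification: a solution exists exactly when some feasible control and some multiplier satisfy the pointwise minimum principle and the complementarity relations.

Unlike (1.1), that criterion still involves a search through a function space. Can it be turned into a test on $d$ alone, and what replaces Kaiser's interval when there are several constraints?

To state the answer, recall that in a metrizable space $\Pi^0_1$ is the class of closed sets, $\Sigma^0_k$ consists of the complements of $\Pi^0_k$ sets, and $\Pi^0_{k+1}$ of the countable intersections of $\Sigma^0_k$ sets. Thus $\Pi^0_2=G_\delta$ and $\Pi^0_3=F_{\sigma\delta}$. In $\mathbb R$ one has $\Pi^0_k\not\subset\Sigma^0_k$ for every $k$. See [12, §22] for this and for the elementary stability properties used below.

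**Theorem 1.1** *Let $m\ge2$.*

*(i) If $f:[0,1]\times\mathbb R^m\to[0,+\infty)$ is product measurable and lower semicontinuous in $s$, then $E(f)$ is of class $\Pi^0_{m+1}$.*

*(ii) For every $B\subset\mathbb R$ of class $\Pi^0_{m+1}$ there is $f\in C^\infty([0,1]\times\mathbb R^m)$, convex in $s$ and satisfying*

$$\sqrt{1+|s|^2}\le f(t,s)\le C\sqrt{1+|s|^2} \tag{1.2}$$

*for some constant $C$, such that $\{p\in\mathbb R:(p,1,\dots,1)\in E(f)\}=B$.*

So the sections of existence sets along lines are precisely the $\Pi^0_{m+1}$ sets. With two constraints, for instance, a smooth convex problem can be solvable at $(p,1)$ exactly when $p$ is rational.

A set is $\Pi^0_{k+1}$ if and only if it has the form $\{\psi\le0\}$ with $\psi$ of Baire class $k$, that is, a $k$-fold iterated pointwise limit of continuous functions (cf. [12, §24]). Hence a test $\psi(d)\le 0$ for existence is always available. In (1.1) the function $\psi$ can be taken continuous. With $m\ge2$ constraints, $m$ successive passages to the limit suffice, and in general $m-1$ do not. Corollary 4.5 gives the corresponding result when the integrand varies, including the case $m=1$.

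Existence for problems with several integral constraints was studied early on by Aumann and Perles [3] and Artstein [1]. The analysis of the integral of a multifunction by successive passage to faces goes back to Olech [14]. Closest to our question, besides [4], are the work of Csiszár and Matúš [7], who characterize attainment for strictly convex scalar integrands under finitely many moment constraints, and that of Artstein [2] on selections depending measurably on a parameter. To our knowledge, neither the Borel class of existence sets nor that of integrals of unbounded multifunctions has been determined before. In infinite dimensions attainment sets are known to be wild: the norm-attaining functionals on a Banach space need not form a Borel set [11].

Sections 2 and 3 prove the upper bound, for general Lyapunov type problems. Its sharpness depends on a theorem of Saint Raymond [15], which spares us from selecting multipliers. Section 4 contains the construction for part (ii).

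## 2 The Borel class of the integral of a multifunction

Let $(T,\mathcal T,\mu)$ be a complete nonatomic probability space whose $L^1$-space is separable, e.g., the Lebesgue unit interval. Let $\mathcal F$ be the set of multifunctions $G$ from $T$ into $\mathbb R^N$ with closed, possibly empty, values and product measurable graph. Write $\mathcal S(G)$ for the set of integrable a.e. selections of $G$, and

$$\textstyle\int G:=\{\int_T u\,d\mu: u\in\mathcal S(G)\}$$

for the Aumann integral. No closure is taken. By Lyapunov's theorem $\int G$ is convex. Its dimension is that of its affine hull, with $\dim\emptyset=-1$. We use the measurable selection and projection theorems [6, III.22, III.23] freely.

**Theorem 2.1** *If $N\ge3$, then $\int F$ is of class $\Pi^0_N$ for every $F\in\mathcal F$.*

The rest of this section proves the theorem. For $A\subset\mathbb R^N$ and $\lambda\in\mathbb R^N$ put $A^\lambda:=\operatorname{argmin}_{z\in A}\lambda\cdot z$. For $G\in\mathcal F$ define $G^\lambda\in\mathcal F$ by $G^\lambda(t):=G(t)^\lambda$. The first lemma is well known, and its part (i) is the minimum principle.

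**Lemma 2.2** *Let $G\in\mathcal F$.*

*(i) $\int G^\lambda=(\int G)^\lambda$ for every $\lambda$.*

*(ii) If $\dim\int G\le1$, then $\int G$ is closed.*

PROOF. (i) The inclusion $\subset$ is clear. Suppose that $u\in\mathcal S(G)$ and $u(t)\notin G^\lambda(t)$ on a nonnull set. On that set select $u'(t)\in G(t)$ measurably with $\lambda\cdot u'(t)<\lambda\cdot u(t)$. Replacing $u$ by $u'$ on a nonnull subset where $u'$ is bounded shows that $\int u\notin(\int G)^\lambda$.

(ii) We may suppose that there is $u_0\in\mathcal S(G)$. Choose a unit vector $e$ with $\int G\subset\int u_0+\mathbb Re$. For $u\in\mathcal S(G)$, concatenation gives $\int_A(u-u_0)\in\mathbb Re$ for all $A\in\mathcal T$. Hence $u=u_0+\alpha e$ with $\alpha$ integrable. The set of these $\alpha$ is stable under pointwise maxima. If $\sup\int\alpha$ is finite, there is therefore an increasing maximizing sequence. By monotone convergence and closedness of $G(t)$, its limit attains the supremum. The same applies to the infimum, so the interval $\int G$ is closed. Q.E.D.

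We shall argue by induction on the dimension. A convex set can have uncountably many faces, so the induction must carry a parameter. For integrable $w:T\to\mathbb R^N$ let

$$\delta_w(G):=\int_T\operatorname{dist}(w(t),G(t))\,\mu(dt)\in[0,+\infty].$$

Selecting nearest points shows that $\delta_w(G)$ is finite exactly when $\mathcal S(G)\neq\emptyset$, and that it then equals $\min_{u\in\mathcal S(G)}\|u-w\|_1$.

**Definition 2.3** *Let $X$ be a separable metrizable space. A family $(G_p)_{p\in X}$ in $\mathcal F$ is* semicontinuous *if all functions $p\mapsto\delta_w(G_p)$ are lower semicontinuous. It is* continuous *if they are all finite and continuous.*

The second notion is Wijsman continuity of $p\mapsto\mathcal S(G_p)$.

**Lemma 2.4** *Let $(G_p)_{p\in X}$ be continuous.*

*(i) If $p_k\to p$, then every point of $\int G_p$ is a limit of points $z_k\in\int G_{p_k}$.*

*(ii) The family $(G_p^\lambda)$, indexed by $(p,\lambda)\in X\times\mathbb R^N$, is semicontinuous.*

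PROOF. (i) For $u\in\mathcal S(G_p)$ we have $\delta_u(G_{p_k})\to\delta_u(G_p)=0$.

(ii) Let $(p_k,\lambda_k)\to(p,\lambda)$ and fix $w$. Passing to a subsequence, we may suppose that $\delta_w(G_{p_k}^{\lambda_k})$ converges to its lower limit. For $q\in\mathbb Q^N$ put

$$e_k(t):=\operatorname{dist}(q,G_{p_k}(t))-\operatorname{dist}(q,G_p(t)).$$

Then $\int e_k\to0$. If $u\in\mathcal S(G_p)$ selects points nearest to $q$, then $e_k(t)\le\operatorname{dist}(u(t),G_{p_k}(t))$, so $\int e_k^+\le\delta_u(G_{p_k})\to0$. Thus $e_k\to0$ in $L^1$.

Along a diagonal subsequence, for a.e. $t$, the functions $\operatorname{dist}(\cdot,G_{p_k}(t))$ therefore converge to $\operatorname{dist}(\cdot,G_p(t))$ on $\mathbb Q^N$, hence locally uniformly. Fix such a $t$, and let $z$ be the limit, along a further subsequence, of points $z_k\in G_{p_k}^{\lambda_k}(t)$. Then $z\in G_p(t)$. Every $y\in G_p(t)$ is a limit of points $y_k\in G_{p_k}(t)$, and $\lambda_k\cdot z_k\le\lambda_k\cdot y_k$ gives $\lambda\cdot z\le\lambda\cdot y$. So $z\in G_p^\lambda(t)$. Consequently

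$$\operatorname{dist}(w(t),G^\lambda_p(t))\le\liminf_k\operatorname{dist}(w(t),G_{p_k}^{\lambda_k}(t)),$$

and Fatou's lemma finishes the proof. Q.E.D.

Continuity can be restored at the cost of one Borel class, by the standard device of refining the topology.

**Lemma 2.5** *Let $(G_p)_{p\in X}$ be semicontinuous and $X_1:=\{p:\int G_p\ne\emptyset\}$. There is a finer separable metrizable topology $\tau$ on $X_1$ for which the family is continuous, and such that for $k\ge2$ every $\Pi^0_k$ subset of $(X_1,\tau)$ is $\Pi^0_{k+1}$ in $X$.*

PROOF. Let $(w_j)$ be dense in $L^1$, and let $\tau$ be induced by the map $p\mapsto(p,(\delta_{w_j}(G_p))_j)$ into $X\times\mathbb R^{\mathbb N}$. Since $|\delta_w(G_p)-\delta_{w_j}(G_p)|\le\|w-w_j\|_1$ on $X_1$, the family is $\tau$-continuous.

The preimage of an open interval under a lower semicontinuous function is $F_\sigma$. As $\tau$ has a countable base, every $\tau$-open set is $F_\sigma$ in the original topology of $X_1$. By induction, $\Pi^0_k$ sets for $\tau$ are $\Pi^0_{k+1}$ in that topology. Finally, $X_1=\{p:\delta_0(G_p)<+\infty\}$ is $F_\sigma$, hence $\Pi^0_3$, in $X$. Q.E.D.

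The next lemma is a case of the theorem of Saint Raymond [15]; see also [8]. We include a proof, which follows the pattern of the low basis theorem of Jockusch and Soare [9].

**Lemma 2.6 ([15])** *Let $Z$ be separable metrizable, $\Lambda$ compact metric and $Y\subset Z\times\Lambda$ closed. Suppose that the projection $\pi:Y\to Z$ is onto. If $k\ge2$, $M\subset Z$ and $\pi^{-1}(M)$ is $\Pi^0_k$ in $Y$, then $M$ is $\Pi^0_k$ in $Z$.*

PROOF. The set $\pi^{-1}(M)$ is obtained by $k-1$ alternating countable intersections and unions from open sets $V_1,V_2,\dots$ of $Y$, or from their complements. For $p\in Z$ put $Y_0(p):=\pi^{-1}(p)$. Let $Y_j(p):=Y_{j-1}(p)\setminus V_j$ if this set is nonempty, and $Y_j(p):=Y_{j-1}(p)$ otherwise. By compactness we can choose $\sigma(p)\in\bigcap_jY_j(p)$.

Let $A_j$ be the set of $p$ for which the first alternative occurs at step $j$. Then $A_j=Z\setminus\sigma^{-1}(V_j)$. For $J\subset\{1,\dots,j-1\}$, on the set where $\{i<j:p\in A_i\}=J$ the set $A_j$ coincides with

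$$\pi\Big(Y\setminus\bigcup_{i\in J\cup\{j\}}V_i\Big),$$

which is closed because $\Lambda$ is compact. By induction, each $A_j$ is a finite Boolean combination of closed sets, so it is both $F_\sigma$ and $G_\delta$. Hence the innermost $F_\sigma$ or $G_\delta$ sets in the representation of $\pi^{-1}(M)$ have preimages of the same kind under $\sigma$. It follows that $M=\sigma^{-1}(\pi^{-1}(M))$ is $\Pi^0_k$. Q.E.D.

From now on $\Lambda$ is the unit sphere of $\mathbb R^N$.

**Proposition 2.7** *Let $n\ge1$, let $X$ be separable metrizable and let $x:X\to\mathbb R^N$ be continuous. Let $(G_p)_{p\in X}$ be a family in $\mathcal F$ with $\dim\int G_p\le n$ for all $p$, and put $M:=\{p:x(p)\in\int G_p\}$.*

*$(a_n)$ If the family is continuous, then $M$ is $\Pi^0_{n+1}$.*

*$(b_n)$ If the family is semicontinuous, then $M$ is $\Pi^0_{n+2}$.*

PROOF. By Lemma 2.5, $(a_n)$ implies $(b_n)$. So let the family be continuous. By Lemma 2.4(i) the function $p\mapsto\operatorname{dist}(x(p),\int G_p)$ is upper semicontinuous. Hence

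$$X':=\{p:x(p)\in\operatorname{cl}\textstyle\int G_p\}$$

is a $G_\delta$ set containing $M$. For $n=1$ it equals $M$ by Lemma 2.2(ii), which proves $(a_1)$.

Let $n\ge2$ and assume $(a_{n-1})$, hence also $(b_{n-1})$. Let $L_p$ be the linear subspace parallel to the affine hull of $\int G_p$, and let $U:=\{p:\dim L_p=n\}$. Applying Lemma 2.4(i) to $n+1$ affinely independent points shows that $U$ is open and that $L_p$ depends continuously on $p\in U$. By $(a_{n-1})$ on the closed set $X\setminus U$, the set $M\setminus U$ is $\Pi^0_n$. It remains to prove that $M\cap U$ is $\Pi^0_{n+1}$ in the $G_\delta$ set $W:=U\cap X'$.

Put

$$Y:=\{(p,\lambda)\in W\times\Lambda:\ \lambda\in L_p,\ \lambda\cdot x(p)\le\lambda\cdot z\text{ for all }z\in\textstyle\int G_p\}.$$

This set is closed in $W\times\Lambda$, by Lemma 2.4(i) and the continuity of $L_p$. So $Z:=\pi(Y)$ is closed in $W$. For $p\in W\setminus Z$, the supporting hyperplane theorem puts $x(p)$ in the relative interior of $\int G_p$. Thus $W\setminus Z\subset M$.

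For $(p,\lambda)\in Y$, Lemma 2.2(i) gives $\dim\int G_p^\lambda\le n-1$, and it also gives

$$\pi^{-1}(M\cap Z)=\{(p,\lambda)\in Y:x(p)\in\textstyle\int G_p^\lambda\}.$$

By Lemma 2.4(ii) and $(b_{n-1})$, this set is $\Pi^0_{n+1}$ in $Y$. By Lemma 2.6, $M\cap Z$ is $\Pi^0_{n+1}$ in $Z$. Hence $M\cap U=(W\setminus Z)\cup(M\cap Z)$ is $\Pi^0_{n+1}$ in $W$. Q.E.D.

For a constant family the proposition gives the class $\Pi^0_{N+1}$. One more class is saved because a convex set has only countably many facets.

PROOF OF THEOREM 2.1. Apply $(a_{N-1})$ to a constant family, with $X=\mathbb R^N$ and $x$ the identity. This shows that every integral $\int G$ of dimension less than $N$ is $\Pi^0_N$ (the empty case being trivial). So suppose that $Q:=\operatorname{cl}\int F$ has interior points. They all belong to $\int F$.

The distinct sets $Q^\lambda$ of dimension $N-1$ have disjoint relative interiors, which are open in $\partial Q$. There are thus at most countably many of them, say $Q_j=Q^{\lambda_j}$. By Lemma 2.2(i), $Q_j\cap\int F=\int F^{\lambda_j}$, and we have just seen that this set is $\Pi^0_N$.

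Consider the $G_\delta$ set $Z:=\partial Q\setminus\bigcup_jQ_j$ and let $Y:=\{(z,\lambda)\in Z\times\Lambda:z\in Q^\lambda\}$. Then $Y$ is closed in $Z\times\Lambda$ and projects onto $Z$. For $(z,\lambda)\in Y$ we have $\dim\int F^\lambda\le\dim Q^\lambda\le N-2$, and $z\in\int F$ is equivalent to $z\in\int F^\lambda$. Lemma 2.4(ii), statement $(b_{N-2})$ and Lemma 2.6 now show that $Z\cap\int F$ is $\Pi^0_N$ in $Z$. Since $N\ge3$, the set $Z$ is $\Sigma^0_N$, and so is $Z\setminus\int F$. Therefore

$$\mathbb R^N\setminus\textstyle\int F=(\mathbb R^N\setminus Q)\ \cup\ (Z\setminus\int F)\ \cup\ \bigcup_j(Q_j\setminus\int F)$$

is $\Sigma^0_N$. Q.E.D.

## 3 Existence sets for Lyapunov type problems

Let $(T,\mathcal T,\mu)$ be as in section 2, let $S$ be a Suslin space and let $0\le m'\le m$. Let $f_0,\dots,f_m:T\times S\to\mathbb R$ be product measurable, with $f_0,\dots,f_{m'}\ge0$. Let $\mathcal U$ be the set of measurable $u:T\to S$ for which all $f_i(\cdot,u(\cdot))$ are integrable, and denote their integrals by $I_{f_i}(u)$. As in [4], the symbol $\bowtie$ stands for $\le$ at indices $i\le m'$ and for $=$ at the other indices. For $\gamma\in\mathbb R^m$ consider

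$$(P_L)\qquad v(\gamma):=\inf_{u\in\mathcal U}\{I_{f_0}(u):I_{f_1}(u)\bowtie\gamma_1,\dots,I_{f_m}(u)\bowtie\gamma_m\},$$

and let $E$ be the set of $\gamma$ for which $(P_L)$ has an optimal solution. The *orientor field* of the problem is

$$F(t):=\{r\in\mathbb R^{m+1}:\text{there is }s\in S\text{ with }f_i(t,s)\bowtie r_i\text{ for }i=0,\dots,m\}.$$

**Definition 3.1 ([4])** *The* integrand constraint qualification *(ICQ) holds if there are no nonzero $\lambda\in\mathbb R_+^{m'}\times\mathbb R^{m-m'}$ and $u\in\mathcal U$ such that $u(t)$ minimizes $\sum_{i=1}^m\lambda_if_i(t,\cdot)$ over $S$ for a.e. $t$.*

**Theorem 3.2** *Suppose that $m\ge2$, that the ICQ holds and that $F(t)$ is closed for every $t$. Then $E$ is of class $\Pi^0_{m+1}$.*

PROOF. By the projection theorem, $\{t:F(t)\cap O\ne\emptyset\}$ is measurable for every open $O$. As $F$ has closed values, it follows that $F\in\mathcal F$, with $N=m+1$. For $r\in\mathcal S(F)$, measurable selection gives $u$ with

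$$f_i(t,u(t))\bowtie r_i(t)\quad\text{a.e.},\qquad i=0,\dots,m, \tag{3.1}$$

and $u\in\mathcal U$ by the sign condition. Conversely, each $u\in\mathcal U$ yields elements of $\mathcal S(F)$ when nonnegative constants are added to $f_i(\cdot,u(\cdot))$, $i\le m'$. So $(r_0,\gamma)\in\int F$ exactly when some control that is feasible for $\gamma$ has cost at most $r_0$. In particular, $v$ is convex and nonnegative. With $D:=\{v<+\infty\}$ we get

$$E=\{\gamma\in D:(v(\gamma),\gamma)\in\textstyle\int F\}. \tag{3.2}$$

We claim that $D$ is open. Otherwise some $\gamma\in D$ minimizes a nonzero linear form $\lambda$ over $D$. Increasing any of the first $m'$ coordinates preserves $D$, so $\lambda_1,\dots,\lambda_{m'}\ge0$. The point $(v(\gamma)+1,\gamma)$ lies in $(\int F)^{(0,\lambda)}$. By Lemma 2.2(i) there is thus $r\in\mathcal S(F^{(0,\lambda)})$. For $u$ as in (3.1) and a.e. $t$,

$$\sum_{i=1}^m\lambda_if_i(t,u(t))\le\sum_{i=1}^m\lambda_ir_i(t)\le\sum_{i=1}^m\lambda_if_i(t,s)\quad\text{for all }s\in S,$$

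contrary to the ICQ. So $D$ is open, and the convex function $v$ is continuous on $D$. Now (3.2) and Theorem 2.1 give the result. Q.E.D.

**Example 3.3** The problem $(P_d)$ corresponds to $S=\mathbb R^m$, $m'=0$, $f_0=f$ and $f_i(t,s)=s_i$. The ICQ holds, since a nonzero linear form has no minimum on $\mathbb R^m$. The set $F(t)$ is the epigraph of $f(t,\cdot)$, which is closed when $f(t,\cdot)$ is lower semicontinuous. This proves Theorem 1.1(i).

**Example 3.4** Without closedness, $E$ need not be Borel. Let $B\subset\mathbb R$ be any analytic set, written as the projection of a Borel set $\Gamma\subset\mathbb R\times[1,2]$. Take $m=2$, and put $f(t,x,y):=x^2$ if $(x,y)\in\Gamma$ or $y=0$, and $f(t,x,y):=x^2+1$ otherwise.

For $d=(p,1)$ the infimum is $p^2$, by Jensen's inequality and by using the controls $(p,k1_{[0,1/k]})$. A feasible control $(\xi,\zeta)$ attains it exactly when, a.e., $\xi(t)=p$ and either $\zeta(t)=0$ or $(p,\zeta(t))\in\Gamma$. This requires $p\in B$. Conversely, if $(p,y)\in\Gamma$, then $(p,y1_{[0,1/y]})$ is optimal. So $(p,1)\in E(f)$ if and only if $p\in B$.

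**Remark 3.5** In two familiar cases of Example 3.3 the class does not grow with $m$.

If $f$ is independent of $t$, then $\int F$ is the convex hull of a closed set. It is $\sigma$-compact, so $E(f)$ is $F_\sigma$ by (3.2).

If $f$ is strictly convex in $s$, then $F^\lambda(t)$ has at most one point for $\lambda\ne0$. The last part of the proof of Theorem 2.1 then applies with $Z=\partial Q$ and $(b_1)$, and shows that $E(f)$ is $\Pi^0_3$. A real analytic convex function satisfying (1.2) is strictly convex, since it cannot be affine on a whole line. Hence, for $m\ge3$, smoothness in Theorem 1.1(ii) cannot be improved to real analyticity.

## 4 Problems with a prescribed existence set

In this section $T=[0,1]$, $s=(x,y)\in\mathbb R\times\mathbb R^n$, $\mathbf 1:=(1,\dots,1)$ and $g(x):=\sqrt{1+x^2}$. Theorem 1.1(ii) is the case $n=m-1$ of the following result.

**Theorem 4.1** *Let $n\ge1$ and let $B\subset\mathbb R$ be of class $\Pi^0_{n+2}$. There is $f\in C^\infty([0,1]\times\mathbb R^{1+n})$, convex in $s$ and satisfying (1.2), such that for every $p\in\mathbb R$*

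$$\inf(P_{(p,\mathbf 1)})=g(p)+3n,$$

*and this infimum is attained if and only if $p\in B$.*

**Remark 4.2** For $N\ge3$ take $n=N-2$ and $B\in\Pi^0_N\setminus\Sigma^0_N$, and let $F(t)$ be the epigraph of $f(t,\cdot)$. Then $B=\{p:(g(p)+3n,p,\mathbf 1)\in\int F\}$, so $\int F$ is not $\Sigma^0_N$. Thus Theorem 2.1 is sharp, even for convex values.

We first solve a discrete version of the problem. Call a multifunction $K$ from $\mathbb R$ into $\mathbb R^n_+$ a *block* if it has closed graph, bounded range, and convex values containing $0$. For a countable family of blocks, $\sum_jK_j(p)$ denotes the set of sums of convergent series $\sum_jy_j$ with $y_j\in K_j(p)$. The terms are nonnegative, so their order is irrelevant.

**Lemma 4.3** *For every $n\ge1$ and every $B\subset\mathbb R$ of class $\Pi^0_{n+2}$ there are blocks $K_1,K_2,\dots$ in $\mathbb R^n_+$ with $B=\{p:\mathbf 1\in\sum_jK_j(p)\}$.*

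PROOF. We use Baire's theorem that a nonnegative lower semicontinuous function on $\mathbb R$ is the sum of a series of nonnegative continuous functions.

Let $n=1$, and write $B=\bigcap_{i\ge1}A_i$ with each $A_i$ an $F_\sigma$ set. Each $A_i$ is a countable disjoint union of sets $C\cap O$, with $C$ closed and $O$ open. Expand each $1_O$ by Baire's theorem and multiply by $1_C$. This gives

$$\sum_{i\ge1}2^{-i}1_{A_i}=\sum_j\varphi_j$$

with upper semicontinuous $\varphi_j:\mathbb R\to[0,1]$. The sum is at most $1$, with equality exactly on $B$. So the blocks $K_j(p):=[0,\varphi_j(p)]$ will do.

Suppose that the lemma holds for $n$, and let $B$ be $\Pi^0_{n+3}$. Then $B$ is obtained by $n+2$ alternating countable operations, the last an intersection, from closed sets $C_1,C_2,\dots$ or from their complements. The function

$$a(p):=\sum_{i\ge1}2\cdot3^{-i}\,1_{C_i}(p)$$

is upper semicontinuous and takes its values in the Cantor set. Each $C_i$ is the preimage under $a$ of a relatively clopen subset of the Cantor set. The same operations, applied to these clopen sets, produce a $\Pi^0_{n+2}$ set $B'\subset\mathbb R$ with $B=a^{-1}(B')$. Let $K_1',K_2',\dots$ be blocks in $\mathbb R^n_+$ that represent $B'$.

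By Baire's theorem, $1-a=\sum_l\psi_l$ with continuous $\psi_l\ge0$. Define subsets of $\mathbb R_+\times\mathbb R_+^n$ by

$$K_j(p):=\operatorname{co}\{(2^{-j}q,y):0\le q\le a(p),\ y\in K_j'(q)\},\qquad H_l(p):=[0,\psi_l(p)]\times\{0\}.$$

These are blocks. Indeed, before the convex hull is taken the graph of $K_j$ is closed, because $a$ is upper semicontinuous. It stays closed by boundedness and Carathéodory's theorem.

The largest first coordinates in $K_j(p)$ and $H_l(p)$ are $2^{-j}a(p)$ and $\psi_l(p)$. These numbers add up to exactly $1$. So in any representation of $(1,\mathbf 1)$ as an element of $\sum_jK_j(p)+\sum_lH_l(p)$, every term has the largest possible first coordinate. The points of $K_j(p)$ with this property form the set $\{2^{-j}a(p)\}\times K_j'(a(p))$. Hence a representation exists if and only if $\mathbf 1\in\sum_jK_j'(a(p))$. This means $a(p)\in B'$, that is, $p\in B$. Q.E.D.

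The graph of a block is not convex. The strict convexity of $g$ nevertheless allows it to be cut out by affine functions.

**Lemma 4.4** *Let $\Gamma\subset\mathbb R\times\mathbb R^n$ be the graph of a block $K$. There are affine functions $\ell_1,\ell_2,\dots$ such that*

$$\Gamma=\{(x,y):\ell_k(x,y)\le g(x)\text{ for all }k\}.$$

PROOF. Let $(x_0,y_0)\notin\Gamma$. Choose an affine function $b$ on $\mathbb R^n$ with $b(y_0)>0$ and $b<0$ on the compact convex set $K(x_0)$. As $K$ has closed graph and bounded range, there is $\rho>0$ such that $b<0$ on $K(x)$ whenever $|x-x_0|<\rho$.

Let $\kappa$ be the tangent to $g$ at $x_0$. Then $g-\kappa\ge0$, and $g-\kappa$ is bounded away from zero for $|x-x_0|\ge\rho$. Also, $b$ is bounded on the range of $K$. So for small $\varepsilon>0$ the function $\ell(x,y):=\kappa(x)+\varepsilon b(y)$ satisfies $\ell\le g$ on $\Gamma$, while $\ell(x_0,y_0)>g(x_0)$. The open sets $\{\ell>g\}$ obtained in this way cover the complement of $\Gamma$, and we take a countable subcover. Q.E.D.

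PROOF OF THEOREM 4.1. Let $K_1,K_2,\dots$ be as in Lemma 4.3. Let $\Gamma_j$ be the graph of the block $2^jK_j$, and let $\ell_{jk}$, $k\ge1$, be the affine functions that Lemma 4.4 provides for $\Gamma_j$. Put $T_j:=(2^{-j},2^{-j+1})$, and choose smooth functions $\alpha_j:[0,1]\to[0,1]$ that are positive exactly on $T_j$.

*Step 1: the integrand.* Fix a smooth convex function $\beta$ on $\mathbb R$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and has slope $1$ on $[1,\infty)$. Put

$$h_{jk}(x,y):=\beta(\ell_{jk}(x,y)-g(x)).$$

The function $g+h_{jk}$ is a smoothed maximum of $g$ and $\ell_{jk}$. It is convex: $\beta$ is a supremum of functions $r\mapsto cr-c'$ with $0\le c\le1$, so $g+h_{jk}$ is the supremum of the convex functions $(1-c)g+c\ell_{jk}-c'$.

All derivatives of $h_{jk}$ of positive order are bounded. We can therefore choose $\varepsilon_{jk}\in(0,2^{-k}]$ so that $\varepsilon_{jk}\alpha_j(t)h_{jk}(s)$ and its partial derivatives up to order $j+k$ are at most $2^{-j-k}(1+|s|)$ in absolute value. Then

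$$h(t,s):=\sum_{j,k\ge1}\varepsilon_{jk}\alpha_j(t)h_{jk}(s)$$

is of class $C^\infty$, vanishes for $t\notin\bigcup_jT_j$, and satisfies

$$0\le h(t,s)\le t(1+|s|), \tag{4.1}$$

$$h(t,s)=0\iff s\in\Gamma_j\qquad(t\in T_j). \tag{4.2}$$

Moreover, $g+h(t,\cdot)$ is convex, being a countable convex combination of $g$ and the functions $g+h_{jk}$.

The function $\theta(r):=2+r+2\beta(-r)$ is smooth and convex, and $|r|\le\theta(r)\le2+|r|$. Also $\theta(r)\ge2+r$, with equality for $r\ge0$. Define

$$f(t,x,y):=g(x)+h(t,x,y)+\sum_{i=1}^n\theta(y_i).$$

This integrand is smooth, convex in $s=(x,y)$, and satisfies (1.2).

*Step 2: the value.* Let $u=(\xi,\zeta)$ be feasible for $d=(p,\mathbf 1)$. Jensen's inequality and the lower bounds for $h$ and $\theta$ give

$$\int_0^1f(t,u(t))\,dt\ge g(p)+3n. \tag{4.3}$$

Since all blocks contain $0$, we have $h(t,p,0)=0$ for all $t$. By (4.1), the cost of the feasible control $u_k:=(p,k1_{[0,1/k]}\mathbf 1)$ exceeds $g(p)+3n$ by at most

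$$\int_0^{1/k}t\,(1+|p|+k\sqrt n)\,dt,$$

which tends to $0$. So the infimum is $g(p)+3n$.

*Step 3: attainment.* By the strict convexity of $g$, by (4.2) and because $K_j(p)\subset\mathbb R^n_+$, equality holds in (4.3) if and only if

$$\xi=p\ \text{ a.e.},\qquad \zeta(t)\in2^jK_j(p)\ \text{ for a.e. }t\in T_j\text{ and all }j.$$

Suppose that this holds. Since $T_j$ has length $2^{-j}$ and $K_j(p)$ is closed and convex, $y_j:=\int_{T_j}\zeta$ belongs to $K_j(p)$. As $\sum_jy_j=\mathbf 1$, we get $p\in B$.

Conversely, let $p\in B$ and write $\mathbf 1=\sum_jy_j$ with $y_j\in K_j(p)$. Then $\zeta:=\sum_j2^jy_j1_{T_j}$ is nonnegative and has integral $\mathbf 1$. So $(p,\zeta)$ is feasible and gives equality in (4.3). Q.E.D.

In this construction, for every $p$, the multiplier $-(g'(p),\mathbf 1)$ solves the dual problem of [4, Remark 2.4] without a gap, and the constant control $(p,0)$ satisfies the corresponding minimum principle. Neither depends on $B$. The whole difficulty lies in finding a *feasible* control that satisfies the minimum principle.

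Condition (1.1) can also be read as a condition on the integrand, with $d$ fixed. Existence is then exactly one class more complicated than in Theorem 1.1. Call $(f_p)_{p\in\mathbb R}$ a *regular family* if each $f_p$ is a continuous function on $[0,1]\times\mathbb R^m$ with $f_p(t,s)\ge|s|$, and if for every $p$

$$\sup_{t,s}\frac{|f_q(t,s)-f_p(t,s)|}{1+|s|}\to0\quad\text{as }q\to p.$$

**Corollary 4.5** *Let $m\ge1$. For $B\subset\mathbb R$ the following are equivalent:*

*(a) $B$ is of class $\Pi^0_{m+2}$.*

*(b) $B=\{p:\mathbf 1\in E(f_p)\}$ for some regular family $(f_p)$.*

*The family in (b) can be chosen of class $C^\infty$ in $(p,t,s)$ and convex in $s$.*

PROOF. $(a)\Rightarrow(b)$: Take $f$ from Theorem 4.1 with $n=m$, and put $f_p(t,y):=f(t,p,y)$. Convexity and (1.2) make $f(t,\cdot)$ Lipschitz with constant $C$, so the family is regular. In the proof of Theorem 4.1, the controls $u_k$ and all optimal controls have first component $p$. Fixing that component therefore changes neither the infimum nor its attainment.

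$(b)\Rightarrow(a)$: Let $v(p)$ be the value of $(P_{\mathbf 1})$ for $f_p$. It is finite, as the constant control shows. Given $\varepsilon\in(0,1)$, we have $|f_q-f_p|\le\varepsilon(1+f_p)$ for $q$ near $p$, and then $|v(q)-v(p)|\le\varepsilon(1+v(p))$. So $v$ is continuous.

Let $F_p(t)\subset\mathbb R^{m+1}$ be the epigraph of $f_p(t,\cdot)$. As $q\to p$, the functions $f_q$ converge to $f_p$ locally uniformly. Hence $\operatorname{dist}(w(t),F_q(t))\to\operatorname{dist}(w(t),F_p(t))$ for every integrable $w$. These distances are at most $|w(t)|+f_q(t,0)$, so the family $(F_p)$ is continuous by dominated convergence. Finally,

$$B=\{p:(v(p),\mathbf 1)\in\textstyle\int F_p\},$$

and statement $(a_{m+1})$ of Proposition 2.7 applies. Q.E.D.
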